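# Hölder exponent and running time: hill-climbers and small-population Genetic Algorithms on fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how long some elitist evolutionary algorithms take to find the exact maximum of a fractional Brownian motion of exponent $h\in(0,1)$ sampled on $l$ bits. All estimates hold with probability tending to one as $l\to\infty$.

A steady-state Genetic Algorithm (GA) with mutation probability $\chi/l$ and population size $o(\ln l)$ needs $\exp\big((1+o(1))(\ln l)^2/\ln\rho\big)$ evaluations. Without crossover, the same holds for populations up to $l^{1-\gamma}$, $\gamma>0$. Here $\rho=2^{1+h}-1$ for the Gray code and $\rho=\min(2,\,2^{1+h}-1)$ for the binary code. Gray coding thus improves the leading term exactly when $h>\log_2(3/2)$. No hill-climber whose mutation treats all bit positions alike improves this term, even with adaptive rates and independent restarts.

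In contrast, a hill-climber using one point crossover with a random mate needs only $l^{1+1/h+o(1)}$ evaluations. No fixed distribution of bit-flip masks gives a hill-climber a smaller exponent.

**Key-words:** Genetic Algorithms, Running Time, Hölder functions, Fractional Brownian Motion, Gray Code, Crossover.

## 1 Introduction

Evolutionary algorithms are often chosen because the function to be optimized is too irregular for other methods. One would therefore like to know what irregularity costs, and how much of this cost a good choice of parameters, coding or operators can remove.

Lutton and Lévy Véhel [12] proposed to measure irregularity by the Hölder exponent. They bounded the deceptivity of a Hölder function sampled on $l$ bits, and tested the bound on Weierstrass functions and on fractional Brownian motion (FBM). Their criterion is only sufficient and gives no running time, and they asked for analyses that go beyond deceptivity. Related work falls into three groups:

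- *Regularity.* The approach of [12] was continued with bitwise and pointwise exponents [9, 13]. Sorkin [18] analysed annealing on fractal landscapes. Grill, Valko and Munos [5] maximize a Brownian path to accuracy $\epsilon$ in $O(\ln^2(1/\epsilon))$ evaluations with a dedicated algorithm.
- *Coding.* Caruana and Schaffer [1] observed that Gray coding often beats binary coding, and attributed this to "Hamming cliffs". Rigorous results mainly concern numbers of local optima and unimodal functions [17, 2].
- *Running times.* Large gains from crossover are known on functions constructed for that purpose [6]. Ruggedness has been modelled by adding independent noise to a simple function [4].

To our knowledge, no matching bounds were known that express the running time of a bit-string evolutionary algorithm through the Hölder exponent. A worst-case analysis cannot give them: a tent of height and width $2^{-l}$ at an unknown sample point is Lipschitz, yet takes of order $2^l$ evaluations to find. We therefore study FBM, and obtain the following running times, with probability tending to one. The algorithms are defined in section 2.

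| Algorithm | Binary code | Gray code |
|---|---|---|
| small-population GA, or best unbiased hill-climber | $\exp\dfrac{(1+o(1))(\ln l)^2}{\ln\min(2,\,2^{1+h}-1)}$ | $\exp\dfrac{(1+o(1))(\ln l)^2}{\ln(2^{1+h}-1)}$ |
| crossover hill-climber, or best static hill-climber | $l^{1+1/h+o(1)}$ | $l^{1+1/h+o(1)}$ |

The mechanism is the following. Among the $l$ scales of the problem, a few contain a rival peak almost as high as the optimum. A successful algorithm has to visit most of these rivals. An elitist algorithm that keeps little diversity must then jump directly between the two peaks.

Section 2 gives the definitions. Section 3 describes the near-optimal points, from which section 4 derives the upper bounds. Section 5 studies the rival peaks, and section 6 concludes the proofs of the two theorems. The Gaussian computations are in appendices A and B.

## 2 Functions, codes and algorithms

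Fix $h\in(0,1)$. Let $F$ be an FBM, that is, a continuous centered Gaussian process on $\mathbf R$ with $F(0)=0$ and $\mathbb E(F(s)-F(s'))^2=|s-s'|^{2h}$. Its paths are locally Hölder for every exponent below $h$, and for none above.

We maximize $F$ over the *sample points* $i2^{-l}$, $0\le i<2^l$. Their values are almost surely distinct. The best one is $x^*$, and the *running time* $T$ is the number of evaluations until $x^*$ is evaluated.

Put $r_n=2^{-n}$. A *cell of level* $n$ is an interval $[ir_n,(i+1)r_n)\subset[0,1)$.

**Definition 1 (Hierarchical code)** *A bijection between the sample points and $\{0,1\}^l$ is hierarchical if, for every $n$, two points share their first $n$ bits exactly when they lie in the same cell of level $n$.*

Each cell of level $n\le l$ then has an $n$-bit label. We write $d$ for the Hamming distance between strings or labels. The binary and reflected Gray codes are hierarchical. In the Gray code, adjacent cells have $d=1$. We set

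$$\rho_G=2^{1+h}-1,\qquad \rho_B=\min(2,\rho_G),$$

and write $\rho$ for $\rho_G$ (Gray) or $\rho_B$ (binary).

**Definition 2 (Escape distance)** $D_l=\max_{x\ne x^*}\min\{d(x,x'):F(x')>F(x)\}$*, where $x,x'$ are sample points.*

**The steady-state GA** starts from $\mu$ independent uniform strings. One step is as follows.

1. Choose a parent uniformly in the population.
2. With probability $p_c$, cross it with a second parent, chosen uniformly and independently. Any crossover which copies each position from one of the parents is allowed.
3. Flip each bit with probability $p_m=\chi/l$, where $\chi>0$ is fixed.
4. Insert the offspring and remove a least fit individual.

We call it a *small-population GA* if either

- **(a)** $\mu=o(\ln l)$ and $p_c$ is arbitrary, or
- **(b)** $p_c=0$ and $\mu\le l^{1-\gamma}$ for a fixed $\gamma>0$.

The case $\mu=1$ is the usual (1+1) EA.

**A hill-climber** starts from a string independent of $F$. At each step it creates one offspring of the best string of its run. It may *restart* at any time, the new run using no information from earlier runs. We consider two classes.

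- An *unbiased* hill-climber flips a uniformly random set of $w$ positions. The number $w$ may be random and may depend on all points and values seen in the run. This combines the unbiased variation of [10] with elitism, as in [3].
- A *static* hill-climber adds, modulo 2, a mask drawn afresh from a fixed distribution on $\{0,1\}^l$. The distribution may depend on $l$, $h$ and the code.

The *crossover hill-climber* is the following static one. With fixed probability $p_c>0$, it keeps the first $c$ bits of the parent, $c$ being uniform in $\{0,\dots,l-1\}$, and takes the others from a fresh uniform string. It then mutates with $p_m=\chi/l$, where $\chi\ge0$ is fixed. Crossover with a random mate is due to Jones [7].

"With high probability" (w.h.p.) means with probability tending to 1 as $l\to\infty$, over $F$ and the algorithm. Constants $c,C>0$ may depend on fixed parameters, but never on $l$.

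## 3 A general result on near-optimal points

Almost surely, $F$ has a unique maximizer on a given compact interval [8, Lemma 2.6]. Let $\tau$ be its maximizer on $[0,1]$, let $M=F(\tau)$, and let $\Delta(s)=M-F(s)$ be the *depth* of $s$. Since $\mathbb P(F\le0\text{ on }[0,1])=0$ (see [14]), time reversal gives $0<\tau<1$ almost surely. The cell of level $n$ containing $\tau$ is $I_n(\tau)$.

We use the Cameron–Martin formula [11]. Let $\xi$ be centered and jointly Gaussian with $F$, and let $g(s)-g(0)=\mathrm{Cov}(\xi,F(s))$. For every event $E$ depending only on increments,

$$\mathbb P(F+g\in E)=\mathbb E\big[e^{\xi-\mathrm{Var}(\xi)/2};\,F\in E\big].\tag{1}$$

Every smooth compactly supported $g$ has such a variable $\xi_g$, linear in $g$, with

$$\mathrm{Cov}(\xi_{g_1},\xi_{g_2})=c\int\hat g_1(u)\overline{\hat g_2(u)}\,|u|^{1+2h}du.\tag{2}$$

In particular, the variance attached to $r^hg((\cdot-t)/r)$ does not depend on $t$ or $r$.

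Fix a smooth $\varphi$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For a cell $I$ of level $n$ and centre $t$, put

$$\tilde I=(t-r_n,t+r_n),\qquad g_I=3r_n^h\,\varphi((\cdot-t)/r_n),\qquad \xi_I=\xi_{g_I}.$$

The cell is *high* if $\inf_I\Delta\le r_n^h$. The next two propositions are proved in appendix A.

**Proposition 1** *Fix $\delta>0$ and $0<h'<h$. Let $I,I'$ be cells of level $n$, with $r_n\le\delta$. Suppose that the centre of $I$ is in $[\delta,1-\delta]$ and that the two centres are at distance $ir_n\le\delta/4$. Then*

$$\mathbb P(I\text{ is high})\le Cr_n,\qquad \mathbb P(I\text{ is high},\ \tau\in I')\le Cr_n(1+i)^{-1-h'}.\tag{3}$$

*In particular, $\tau$ has a bounded density on $[2\delta,1-2\delta]$.*

The first bound is a persistence estimate of the kind studied by Molchan [14]. Mönch [15] describes FBM near its maximum for $h<1/2$, and Ota [16] bounds the diameter of near-optimal sets of general Gaussian processes. We need a bound for each pair of cells, because the Hamming distance depends on every digit.

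Let $\Omega_\delta$ be the event that $\tau\in[2\delta,1-2\delta]$ and that $\Delta(s)>y_\delta$ for all $s\in[0,1]$ with $|s-\tau|\ge\delta/8$. We choose $y_\delta>0$ so that $\mathbb P(\Omega_\delta)\to1$ as $\delta\to0$. To prove a statement w.h.p., it is then enough to work on $\Omega_\delta$ with $\delta$ fixed. On this event, for $n\ge n(\delta)$, every high cell $I$ satisfies the hypotheses of Proposition 1 with $I'=I_n(\tau)$.

**Proposition 2** *There is a deterministic $\Lambda=l^{o(1)}$, with $\Lambda\ge\ln^4l$, such that w.h.p., for all $n\le l$:*

- **(R1)** *$\Delta\le\Lambda r_n^h$ on $\tilde I$, for every high cell $I$ of level $n$;*
- **(R2)** *$|\xi_I|\le\ln\Lambda$ for every such cell;*
- **(R3)** *$F$ oscillates by at most $l\,r_n^h$ on every cell of level $n$.*

From now on, $\nu=\lceil(2/h)\log_2\Lambda\rceil$. Thus $\nu=o(\ln l)$ and $2^{-\nu h}\le\Lambda^{-2}$.

## 4 Upper bounds

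### 4.1 The codes of high cells can be bounded

Let $d_n$ be the maximum of $d(I,I_n(\tau))$ over the high cells of level $n$. Let $e_n\ge0$ be the least integer such that all these cells share their first $n-e_n$ bits.

Take the binary or Gray code and $1<z<\rho$. Choose $h'<h$ with $1+z<2^{1+h'}$. By (3), for $n\ge n(\delta)$,

$$\mathbb E[z^{d_n};\Omega_\delta]\le C\,2^{-n}\sum_{I,I'}(1+i)^{-1-h'}z^{d(I,I')}.$$

Group the pairs according to the least $j\ge0$ with $i<2^j$. Their ancestors $J,J'$ of level $n-j$ are equal or adjacent. As $I'$ runs through $J'$, its last $j$ bits take all values, so that

$$\sum_{I'\subset J'}z^{d(I,I')}=z^{d(J,J')}(1+z)^j.$$

For the Gray code, $\sum_{J'}z^{d(J,J')}\le1+2z$. For the binary code, adding 1 changes exactly $q$ bits for a proportion at most $2^{-q}$ of the labels. The average of this sum over $J$ is then at most $1+2\sum_{q\ge1}(z/2)^q<\infty$. In both cases,

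$$\mathbb E[z^{d_n};\Omega_\delta]\le C\sum_{j\ge0}\Big(\frac{1+z}{2^{1+h'}}\Big)^j\le C.$$

Such a bound is trivial for $n<n(\delta)$. Markov's inequality, with $z$ arbitrarily close to $\rho$, gives w.h.p.

$$\max_{n\le l}d_n\le(1+o(1))\frac{\ln l}{\ln\rho},\qquad d_{l-\nu}=o(\ln l).\tag{4}$$

Now take any hierarchical code. For a given $i$, at most $2^{n+1}\min(1,i2^{-q})$ pairs have different ancestors of level $n-q$. Hence

$$\mathbb P(e_n>q;\Omega_\delta)\le C\sum_{i\ge1}i^{-1-h'}\min(1,i2^{-q})\le C2^{-qh'}.$$

So $\mathbb E[2^{\theta e_n};\Omega_\delta]\le C$ for every $0<\theta<h$. Since $(\sum_n2^{e_n})^\theta\le\sum_n2^{\theta e_n}$, we get w.h.p.

$$\sum_{n\le l}2^{e_n}\le l^{1/h+o(1)}.\tag{5}$$

### 4.2 Fitness classes

We apply the classical fitness-level argument. Assume (R1). Every point of $I_{n+\nu}(\tau)$ has depth at most $\Lambda r_{n+\nu}^h\le r_{n+1}^h$. Also $\Delta(x^*)\le\Lambda r_l^h\le r_{l-\nu}^h$. Divide the points $x\neq x^*$ into at most $l$ classes.

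- $\Delta(x)>r_\nu^h$. Setting the first $2\nu$ bits to the label of $I_{2\nu}(\tau)$ leaves this class upwards.
- $r_{n+1}^h<\Delta(x)\le r_n^h$, with $\nu\le n<l-\nu$. Here $x$ lies in a high cell of level $n$. Moving to $I_{n+\nu}(\tau)$ leaves the class upwards. This changes at most $d_n+\nu$ bits, all in positions $n-e_n+1,\dots,n+\nu$.
- $\Delta(x)\le r_{l-\nu}^h$. Both $x$ and $x^*$ lie in high cells of level $l-\nu$. They differ in at most $2d_{l-\nu}+\nu$ bits, all among the last $e_{l-\nu}+\nu$.

By (4), each move changes at most $D^+=(1+o(1))\ln l/\ln\rho$ bits. The GA applies it to its best individual with probability at least $c\mu^{-2}(\chi/l)^{D^+}$ per step. Thus $\mathbb E[T\mid F]\le Cl\mu^2(l/\chi)^{D^+}$.

The crossover hill-climber leaves the class of index $n\le l-\nu$ with probability at least $c\,l^{-1}2^{-e_n-\nu}$, by cutting after $n-e_n$ bits. It leaves the first class with probability at least $c\,l^{-1}2^{-2\nu}$. Summing the waiting times with (5), and using Markov's inequality, we obtain

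**Proposition 3** *For the binary and Gray codes, w.h.p. $D_l\le(1+o(1))\ln l/\ln\rho$, and a small-population GA has $\ln T\le(1+o(1))(\ln l)^2/\ln\rho$. For every hierarchical code, the crossover hill-climber has $T\le l^{1+1/h+o(1)}$ w.h.p.*

## 5 Trap analysis

### 5.1 Traps are numerous

**Definition 3 (Trap)** *Let $P,Q$ be distinct non-adjacent cells of level $m\le2l/3$, where $Q$ is neither the first nor the last cell. Put $y=r_{m+\nu}^h$. The pair $(P,Q)$ is a trap of level $m$ if*

$$\{s\in[0,1]:\Delta(s)\le2\Lambda y\}\subset P\cup Q\qquad\text{and}\qquad y/2\le\inf_Q\Delta\le y.$$

Under (R1), and for large $l$, a trap has two properties.

- $x^*\in P$, because $\Delta(x^*)\le\Lambda r_l^h<y/2$.
- $Q$ contains a high cell $I$ of level $m+\nu$, which we call a *decoy*. We have $\Delta\le\Lambda y$ on the interval $\tilde I$, hence $\tilde I\subset Q$.

We need traps whose labels are in a prescribed relation. A *design* consists of the following deterministic data.

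- A set $\mathcal K$ of integers in $[l/3,l/2]$, and an integer $0\le j=O(\ln l)$. For $k\in\mathcal K$ we put $m=k+6+j$.
- For each $k\in\mathcal K$, a proportion $\alpha$ of the cells of level $k$, called *active*. Each active cell has a *partner* $J$, which is an adjacent cell of the same level. We write $J^\circ$ for the cell of level $k+6$ whose left end is the centre of $J$.
- For each cell $P$ of level $m$ in an active cell of level $k$, a proportion at least $\beta$ of the $2^j$ cells of level $m$ in $J^\circ$, called the *targets* of $P$.

**Proposition 4** *Fix $\varepsilon>0$ and suppose that*

- **i)** *the partners of the active cells containing any given point are pairwise disjoint;*
- **ii)** *a uniform point of $[0,1)$ lies w.h.p. in at least $\alpha|\mathcal K|/2$ active cells;*
- **iii)** $\alpha\beta|\mathcal K|2^{-jh}\ge l^{\varepsilon}$.

*Then w.h.p., for at least $l^{\varepsilon/2}$ values of $k\in\mathcal K$, there is a trap $(P,Q)$ of level $k+6+j$ in which $Q$ is a target of $P$.*

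The proof is in appendix B.

### 5.2 Traps cannot be ignored

Consider any adaptive randomized algorithm, stopped after a fixed number of evaluations. Let $X$ be its best evaluated point. A cell $I$ of level $n\le l$ is *overlooked* if

- **(O1)** $I$ is high, $\tilde I\subset(0,1)$, no point of $\tilde I$ was evaluated, and $\Delta(X)\le r_n^h$;
- **(O2)** $|\xi_I|\le\ln\Lambda$.

Raising an overlooked cell above the maximum does not change the run, but makes its answer wrong. We use this to count such cells.

Fix the random choices of the algorithm. Choose an integer $n_0$ with $3\sum_{i\ge1}2^{-in_0h}\le1$. A *chain* is a sequence of cells $I_1,\dots,I_p$ whose levels satisfy $n_{i+1}\ge n_i+n_0$. For a chain, put $g=\sum g_{I_i}$, and let $E$ be the event that all its cells satisfy (O1).

By (2), cells of levels $n,n'$ satisfy $|\mathrm{Cov}(\xi_I,\xi_{I'})|\le C2^{-(1+h)|n-n'|}$. So $\mathrm{Var}(\xi_g)\le Cp$, and (1) gives

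$$\mathbb P(I_1,\dots,I_p\text{ are overlooked})\le(C\Lambda)^p\,\mathbb P(F-g\in E).\tag{6}$$

We claim that a given path $f$ satisfies $f-g\in E$ for at most $C^p$ chains. For such a chain, the runs on $f$ and on $f_0=f-g$ coincide, so $X$ is determined by $f$. Suppose that $I_1,\dots,I_{i-1}$ are known. Then so is

$$f_i=f-\sum_{q<i}g_{I_q}=f_0+\sum_{q\ge i}g_{I_q}.$$

Let $M_0=\max_{[0,1]}f_0$ and $y=r_{n_i}^h$. We have

$$f_i(X)\in[M_0-y,M_0],\qquad \max_{[0,1]}f_i\in[M_0+2y,M_0+4y],\qquad f_i\le M_0+y\ \text{ on }[0,1]\setminus\tilde I_i.$$

Thus $\max f_i-f_i(X)\in[2y,5y]$, which leaves a bounded number of choices for $n_i$. The maximizers of $f_i$ lie in $\tilde I_i$, which then leaves at most two choices for $I_i$. This proves the claim.

Summing (6), the expected number of overlooked chains of length $p$ is at most $(C_1\Lambda)^p$. If cells are overlooked at $K$ distinct levels and $1\le p\le K/n_0$, there are at least $(K/(n_0p))^p$ such chains. Markov's inequality with $p=\lfloor K/(3n_0C_1\Lambda)\rfloor$ bounds the probability of this by $3^{-p}$. We have shown

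**Proposition 5** *For any algorithm and any number of evaluations, the probability that cells are overlooked at $K$ or more distinct levels is at most $3\exp(-K/(C\Lambda))$.*

Say that a trap is *resolved* when a single run has evaluated points of depth at most $\Lambda y$ in both $P$ and $Q$.

**Proposition 6** *Let $T_0\le\exp(C\ln^2l)$. Suppose that w.h.p. $F$ has a family of at least $l^{\varepsilon/2}$ traps of distinct levels. Suppose also that, given such an $F$ satisfying (R1)–(R3), each of them is resolved within $T_0$ evaluations with probability $o(1)$, uniformly. Then $T>T_0$ w.h.p.*

**Proof:** By Markov's inequality, w.h.p. fewer than half of the traps are resolved. A run which has evaluated $x^*$ overlooks the decoy of every unresolved trap.

Apply Proposition 5 to the $i$-th run stopped after $t$ evaluations, continuing it if it was abandoned earlier. A union bound over $i,t\le T_0$ gives $3T_0^2\exp(-l^{\varepsilon/2-o(1)})=o(1)$. □

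Once a hill-climber has evaluated a point of depth at most $\Lambda y$, its parent stays in $P\cup Q$ for the rest of the run. Resolving the trap thus requires a *crossing*: a step with the parent in one of $P,Q$ and the offspring in the other.

## 6 Running times

### 6.1 Mutation and the steady-state GA

Fix a small $\varepsilon>0$. We use two designs.

**Traps due to irregularity (any hierarchical code).** Let $\mathcal K$ contain all integers of $[l/3,l/2]$. Every cell is active, and its partner is the other half of its parent cell. Conditions i) and ii) are clear. Put

$$D=\Big\lfloor(1-2\varepsilon)\frac{\ln l}{\ln\rho_G}\Big\rfloor,\qquad z=2^{-1-h},\qquad j=\Big\lceil\frac D{1-z}\Big\rceil.$$

The targets of $P$ are the cells whose last $j$ bits differ from those of $P$ in exactly $D$ places. Since $D$ is within 1 of the mean of the binomial law with parameters $j$ and $1-z$,

$$\beta2^{-jh}=\binom jDz^j=\rho_G^{-D}\binom jD(1-z)^Dz^{j-D}\ge c\,j^{-1/2}\,l^{-1+2\varepsilon}.$$

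So iii) holds.

**Traps due to Hamming cliffs (binary code).** Put $D=\lfloor(1-2\varepsilon)\log_2l\rfloor$, and let $\mathcal K$ be the set of multiples of $D$ in $[l/3,l/2]$. A cell is active if its last $D$ bits are $01\dots1$. Its partner is its right neighbour, which ends in $10\dots0$. Take $j=0$ and $\beta=1$.

The partner of an active cell of level $k$ lies in its ancestor of level $k-D$, which gives i). The number of active cells containing a uniform point is binomial, with mean $2^{-D}|\mathcal K|\ge c\,l^{2\varepsilon}/\ln l$. This gives ii) and iii).

For each design, Proposition 4 yields w.h.p. at least $l^{\varepsilon/2}$ traps of distinct levels. Their two labels agree in the first $\lceil l/4\rceil$ positions and differ in at least $D$ positions. Every point fitter than the best sample point of $Q$ lies in $P$, so $D_l\ge D$.

We now check the hypothesis of Proposition 6 with $T_0=\lfloor l^{(1-\varepsilon)D}\rfloor$. Fix $F$, one such trap, and $D$ positions where its labels differ.

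**Unbiased hill-climbers.** A crossing flips these $D$ positions and none of the first $\lceil l/4\rceil$. Whatever the number $w\ge D$ of flipped bits, its probability is at most

$$(w/l)^D(3/4)^{w-D}\le(4D/l)^D=o(1/T_0).$$

**The GA, case (a).** Call a population *uniform* if all its strings are equal. From any state, the next $\mu$ steps all copy the best individual with probability at least $(\mu!/\mu^\mu)^2(1-\chi/l)^{l\mu}\ge e^{-C\mu}$. The population is then uniform.

Put $N_0=\mu\lceil e^{C\mu}\ln^3l\rceil=l^{o(1)}$. With probability at least $1-T_0e^{-\ln^3l}$, the population is uniform at least once in every $N_0$ consecutive steps up to $T_0$.

W.h.p., all initial strings disagree with $P$ at some common position among the first $l/4$. W.h.p., the first such position is not mutated in the first $N_0$ steps. No point of $P\cup Q$ is then evaluated during these steps.

Suppose that the trap becomes resolved at a step $t>N_0$, say by an offspring in $Q$. Let $t'\in[t-N_0,t-1]$ be a time at which the population is uniform. If a point of $P$ of depth at most $\Lambda y$ was evaluated by time $t'$, the common string lies in $P$. Otherwise, such a point is created between $t'$ and $t$.

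Crossover creates no new bit values. In both cases, each of the $D$ positions was therefore mutated during the last $N_0$ steps. The probability that this happens for some $t\le T_0$ is at most $T_0(N_0\chi/l)^D=o(1)$.

**The GA, case (b).** Draw $\lambda$ uniformly in $[\Lambda y,2\Lambda y]$, independently of the run, and call a point *fit* if its depth is at most $\lambda$. Resolving the trap requires fit points in both $P$ and $Q$.

Put $N=m+\nu+\lceil\ln^3l\rceil$. By (R3), with probability $1-O(T_0\,l\,r_N^h/y)=1-o(1)$, every visited cell of level $N$ is entirely fit or entirely unfit.

W.h.p. the initial population avoids $P\cup Q$. Suppose that the first fit point lies in $P$; the other case is symmetric. We use the usual takeover argument [19]. The number $i$ of fit individuals never decreases, and while $i<\mu$ it increases with probability at least $ci/\mu$. The whole population is thus fit after $O(\mu\ln(2\mu))$ steps on average.

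In any step, the probability that the offspring lies in $Q$, but not in the level $N$ cell of its parent, is at most $\chi(N-m)/l$. Indeed, a parent outside $Q$ needs a specified bit to flip, and a parent inside $Q$ needs a flip among positions $m+1,\dots,N$.

Since $\mu\ln(2\mu)\ln^3l=o(l)$, w.h.p. no such step occurs during the takeover, and so no fit point appears in $Q$. The population then lies in $P$, and resolving the trap has probability at most $T_0(\chi/l)^D=o(1)$.

Proposition 6 applies in all three situations. Letting $\varepsilon\to0$ and recalling Proposition 3, we reach

**Theorem 1** *Let $F$ be an FBM of exponent $h\in(0,1)$, sampled on $l$ bits. Put $\rho=2^{1+h}-1$ for the Gray code and $\rho=\min(2,\,2^{1+h}-1)$ for the binary code. With high probability:*

1. *the escape distance is $D_l=(1+o(1))\ln l/\ln\rho$;*
2. *a steady-state GA with $p_m=\chi/l$, satisfying (a) or (b), has*
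$$\boxed{\ \ln T=(1+o(1))\,\frac{(\ln l)^2}{\ln\rho}\ }$$
3. *any given unbiased hill-climber, with or without restarts, has $\ln T\ge(1-o(1))(\ln l)^2/\ln\rho$.*

*For every hierarchical code, the lower bounds in 1–3 hold with $\rho=2^{1+h}-1$.*

### 6.2 Static operators and one point crossover

Take any hierarchical code and any mask distribution. Let $\mathcal K$ be the set of integers $k\in[l/3,l/2]$ such that the first 1 of the mask is at position $k$ with probability at most $20/l$. At most $l/20$ values are excluded, so $|\mathcal K|\ge l/10$ for large $l$.

Choose active cells and partners as in the first design, and put $j=\lfloor(1-2\varepsilon)h^{-1}\log_2l\rfloor$. A crossing between $P$ and $Q$, in either direction, requires the first $m$ bits of the mask to be $P\oplus Q$.

For a given $P$, the $2^j$ cells $Q\subset J^\circ$ give distinct patterns, all with their first 1 at position $k$. At least half of them thus have probability at most $40\cdot2^{-j}/l$. We take these as targets. Then $\beta=1/2$, and iii) holds.

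Propositions 4 and 6 give $T>\lfloor 2^jl^{1-\varepsilon}\rfloor$ w.h.p. Together with Proposition 3, this proves

**Theorem 2** *Let $F$ be an FBM of exponent $h\in(0,1)$, sampled on $l$ bits with any hierarchical code. Any given static hill-climber, with or without restarts, has $T\ge l^{1+1/h-o(1)}$ w.h.p. The crossover hill-climber attains this bound: w.h.p.,*

$$\boxed{\ T=l^{\,1+1/h+o(1)}\ }$$

### 6.3 Influence of the parameters

- **Dependence on $h$.** With the Gray code, the leading term increases strictly as $h$ decreases, which confirms for FBM the intuition of [12]. With the binary code, it is constant for $h\ge\log_2(3/2)\approx0.585$. In that range, Hamming cliffs determine the running time.
- **Dependence on the code.** For the algorithms of Theorem 1, the Gray code has the best leading term among hierarchical codes, for every $h$. The binary code matches it exactly when $h\le\log_2(3/2)$. For larger $h$, the GA satisfies $T_{\rm binary}=T_{\rm Gray}^{\,\log_2\rho_G+o(1)}$.
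- **Dependence on $p_m$ and $p_c$.** Within (a) and (b), the leading term does not depend on $\chi$, $p_c$ or $\mu$. Crossover with a random mate gives a superpolynomial gain, and reaches the best static exponent without knowing $h$. The gain comes from keeping the leading bits while redrawing the others. No building blocks are exchanged.

## 7 Conclusion

On FBM, the Hölder exponent and the code determine the leading term of $\ln T$ for the algorithms studied here. The difficulty is concentrated in a small fraction of the scales, where two peaks are nearly tied.

The results are asymptotic, and the $o(1)$ terms are not quantified. Two questions remain open:

1. *Other population models.* Propositions 4 and 5 do not depend on the algorithm, but section 6 uses elitism and loss of diversity. Large populations, non-elitist selection and sharing are not covered.
2. *Deterministic functions.* Our traps come from randomness at each scale. A Weierstrass function with the same exponent may behave differently.

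## A Estimates near the maximum

Let $W$ be a white noise on $\{(a,v):a>0,\ v\in\mathbf R\}$. We realize the FBM as

$$F(s)=c\iint\Big[\varphi\Big(\frac{s-v}a\Big)-\varphi\Big(\frac{-v}a\Big)\Big]a^{h-1}\,dW.$$

The integral converges because $0<h<1$. By translation and scaling, it has the required covariance for a suitable $c$.

For a region $\mathcal R\subset\{a\le r\}$, put $Z_{\mathcal R}(s)=c\iint_{\mathcal R}\varphi((s-v)/a)\,a^{h-1}dW$. Then

$$\mathrm{Var}\,Z_{\mathcal R}(s)\le Cr^{2h},\qquad \mathrm{Var}(Z_{\mathcal R}(s)-Z_{\mathcal R}(s'))\le|s-s'|^{2h}.$$

The *fine part* of $F$ is $V_r=Z_{\{a\le r\}}$. The *coarse part* $U_r=F-V_r$ has smooth paths.

Fix $\delta$, and define

$$A(t,r,y)=\Big\{\max_{|s-t|\le r}F\ge\max_{|s-t|\le\delta}F-y\Big\},\qquad A(t,r)=A(t,r,r^h).$$

These events increase with $r$ and $y$, and their probabilities do not depend on $t$. If a cell of level $n$ with centre $t\in[\delta,1-\delta]$ is high, then $A(t,r_n)$ holds. As in [14], we combine stationarity with Cameron–Martin shifts.

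**Lemma 1** $\mathbb P(A(t,r))\le Cr$ *for all $r>0$.*

**Proof:** Let $r\le\delta/6$, and take points $t$ spaced by $3r$ in an interval of length $\delta/2$. By uniqueness of maximizers, their events $A(t,r,0)$ are almost surely disjoint. Hence $\mathbb P(A(t,r,0))\le6r/\delta$. This is trivial for larger $r$.

Let $A=A(t,r)$, $\pi(r)=\mathbb P(A)$ and $g=r^h\varphi((\cdot-t)/(2r))$. If $F-g\in A$, then $A(t,2r,0)$ holds. If $F+g\in A$, then $A(t,2^{1/h}r)$ holds. By Cauchy–Schwarz and (1),

$$\pi(r)^2\le\mathbb E[e^{-\xi_g};A]\ \mathbb E[e^{\xi_g};A]\le Cr\,\pi(2^{1/h}r).$$

The finite number $S=\sup_{r\ge r'}\pi(r)/r$ thus satisfies $S^2\le C2^{1/h}S$, whatever $r'>0$. □

**Lemma 2** *Let $\zeta$ be a Wiener integral with variance at most $\sigma^2$. Suppose that $|\mathrm{Cov}(\zeta,F(s)-F(s'))|\le b\sigma r^h$ for all $s,s'$, with $b\ge1$. Then, for all fixed $\theta,\varepsilon>0$,*

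$$\mathbb E\big[e^{\theta|\zeta|/\sigma};A(t,r)\big]\le C\,b^\varepsilon r.$$

**Proof:** By (1) and Lemma 1,

$$\mathbb E[e^{\pm p\theta\zeta/\sigma};A(t,r)]\le e^{p^2\theta^2/2}\,\mathbb P\big(A(t,r,(1+p\theta b)r^h)\big)\le C_p\,b^{1/h}r.$$

Apply Hölder's inequality with $p>\max(1,1/(h\varepsilon))$, and Lemma 1 again. □

**Lemma 3** *Let $\mathcal R\subset\{a\le r\}$, and take suprema over $|s-t|\le200r$. If $Y$ is any of*

$$r^{-h}\sup|Z_{\mathcal R}|,\qquad r^{1-h}\sup|U_r'|,\qquad r^{-h}\sup|F-F(t)|,$$

*then $\mathbb E[Y^p;A(t,r)]\le C_p\,r$ for every $p\ge1$.*

**Proof:** Let $\|\cdot\|_p$ refer to the measure $r^{-1}\mathbb P(\,\cdot\cap A(t,r))$, whose mass is bounded.

Let $\zeta$ be a Wiener integral over $\{a\le2^qr\}$, $q\ge0$, with variance at most $\sigma^2$. Its covariance with an increment of $F$ equals its covariance with the same increment of $V_{2^qr}$. So Lemma 2 applies with $b=C2^{qh}$, and $\|\zeta\|_p\le C\sigma2^{q\varepsilon}$.

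With $q=0$ we get $\|Z_{\mathcal R}(s)\|_p\le Cr^h$ and $\|Z_{\mathcal R}(s)-Z_{\mathcal R}(s')\|_p\le C|s-s'|^h$. Kolmogorov's chaining bound, with $p>1/h$, gives the first case.

For $i=1,2$, the layer $2^{q-1}r<a\le2^qr$ contributes to $U_r^{(i)}(s)$ a term of standard deviation at most $C(2^qr)^{h-i}$. Summing over $q\ge1$, with $\varepsilon<1-h$, gives $\|U_r^{(i)}(s)\|_p\le Cr^{h-i}$. The second case follows from $\sup|U_r'|\le|U_r'(t)|+\int|U_r''|$.

The third case follows from $F=U_r+V_r$. □

**Proof of Proposition 1:** The first bound is Lemma 1. It implies the second when $i<20$.

By stationarity and reflection, it remains to treat the following event, for $20r\le u\le\delta/4$: $A(0,r)$ holds, and the maximizer of $F$ on $[-\delta,\delta]$ is within $r$ of $u$. We show that its probability $\pi(r,u)$ is at most $Cr(r/u)^{1+h'}$.

*Varying the height.* Let $E$ be the event that $A(0,2r)$ holds and that this maximizer is in $K=[u/2,3u]$. Fix a smooth $\psi\ge0$, equal to 1 on $[\frac12,3]$ and supported in $[\frac14,4]$. Put $g=u^h\psi(\cdot/u)$, $y=(2r)^h$, and $E_\theta=\{F+\theta g\in E\}$ for $0\le\theta\le1$.

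The function $g$ is nonnegative and vanishes on $[-2r,2r]$, so $E_\theta\subset A(0,2r)$. On $E_\theta$ we also have

$$\max_{[-2r,2r]}F-\max_KF\in[\theta u^h-y,\ \theta u^h].$$

The events $E_\theta$ with $\theta$ a multiple of $2y/u^h$ are therefore disjoint, and there are at least $u^h/(2y)$ of them. By (1), $\mathbb P(E)\le\mathbb E[e^{|\xi_g|};E_\theta]$ for each one. Summing, and using Lemma 2 with $b=C(u/r)^h$,

$$\mathbb P(E)\le\frac{2y}{u^h}\,\mathbb E\big[e^{|\xi_g|};A(0,2r)\big]\le Cr\,(r/u)^{h'}.$$

*Varying the position.* Let $\lambda\in[1,2]$. By self-similarity, $\pi(r,u)$ is unchanged when $r$, $u$ and $\delta$ are all multiplied by $\lambda$. The dilated event implies, for the original $\delta$, that $A(0,2r)$ holds and that the maximizer on $[-\delta,\delta]$ is within $2r$ of $\lambda u$.

Take values $\lambda u$ spaced by $5r$. This gives at least $u/(5r)$ disjoint subsets of $E$, each of probability at least $\pi(r,u)$. Hence $\pi(r,u)\le(5r/u)\,\mathbb P(E)$. □

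**Proof of Proposition 2:** First take $\Lambda=l^\varepsilon$ with $\varepsilon$ fixed, and work on $\Omega_\delta$. The finitely many cells of level below $n(\delta)$ satisfy (R1) and (R2) w.h.p.

Any other cell is high and violates (R1) or (R2) with probability at most $Cr_nl^{-2}$. This follows from Lemmas 3 and 2, with $p$ and $\theta$ large. The sum over all cells of level at most $l$ is $O(1/l)$.

Since $\varepsilon$ is arbitrary, a diagonal choice gives $\Lambda=l^{o(1)}$, which we may enlarge to at least $\ln^4l$.

Finally, by scaling and the Gaussian tail of the supremum, (R3) fails on a given cell with probability at most $Ce^{-cl^2}$. There are fewer than $2^{l+1}$ cells. □

## B Construction of the traps

### B.1 A sharp peak at a prescribed place

Put $\omega(u)=u^h/\ln^3(e/u)$ on $(0,1]$, and $\omega(0)=0$. This function is increasing, $\omega(1)=1$, and $u\le\kappa\,\omega(u)$ for a constant $\kappa$.

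We use two kinds of regions.

- The *box* $\{a\le1,\ |v-u|\le4\}$, whose process is denoted $Z^u$. We have $Z^u(s)=V_1(s)$ for $|s-u|\le3$, and $Z^u(s)=0$ for $|s-u|\ge5$. Moreover $\mathrm{Var}(Z^u(s)-Z^{u'}(s))\le C|u-u'|^h$, so $(u,s)\mapsto Z^u(s)$ has a continuous version.
- The *tile* $\mathcal T(u,w)=\{3w\le a\le4w,\ |v-u|\le w/2\}$. Its *plateau* is the function $\iint_{\mathcal T}\varphi((s-v)/a)\,a^{h-1}dv\,da$, normalized to have maximum 1. It is nonnegative, equals 1 for $|s-u|\le w$, and vanishes for $|s-u|\ge5w$.

**Lemma 4** *For every $H\ge1$ there are $H',c>0$ such that, for every Borel set $A\subset[0,1]$, with probability at least $c|A|$ some $t\in A$ satisfies*

$$Z^0(t)\le H'\qquad\text{and}\qquad Z^0(t)-Z^0(s)\ge H\,\omega(\min(|s-t|,1))\quad\text{for all }s.\tag{7}$$

**Proof:** Sum (3) over the pairs with $i\ge n^{2/h}-1$, taking $h'>h/2$. The result is summable in $n$. By Borel–Cantelli, and letting $\delta\to0$, the following holds almost surely for large $n$: every point of $[0,1]$ of depth at most $r_n^h$ is within $n^{2/h}r_n$ of $\tau$.

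Since $\omega(n^{2/h}r_n)\le Cr_n^h/n$, it follows that $\Delta(s)/\omega(|s-\tau|)\to\infty$ as $s\to\tau$. As $U_1$ is smooth, the same is true with $V_1(\tau)-V_1(s)$ in place of $\Delta(s)$.

There are thus deterministic $w\le1/6$, $u_0$ and $B$ such that, with positive probability,

- $|\tau-u_0|\le w$;
- $V_1(\tau)-V_1(s)\ge H\omega(|s-\tau|)$ for $|s-\tau|\le6w$;
- $\sup_s|Z^u(s)|\le B$ whenever $|u-\tau|\le1$.

Put $H'=3B+H$. Call $t$ a *summit* if (7) holds with $Z^u$ in place of $Z^0$, for every $u\in[t-1,t+1]$.

Shift $W$ by a multiple of the indicator of $\mathcal T(u_0,w)$, chosen to add $2B+H$ times its plateau. On the event above, this tile lies in all the boxes concerned, and the shift makes the point $\tau$ a summit. The shifted noise has a law equivalent to that of $W$. So summits exist with positive probability.

Summits form a stationary point process, whose intensity $c$ is therefore positive. Two of them cannot be within distance 2, since both would strictly maximize the same $Z^u$. Hence $A$ contains a summit with probability $c|A|$, and this summit satisfies (7). □

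### B.2 Proof of Proposition 4

**Step 1: decomposition.** Fix a cell $x$ of level $l$. Call $k\in\mathcal K$ active if the cell of level $k$ containing $x$ is active. For such $k$, let $J_k$ be the partner and $u_k$ its centre. Let $P_k\supset x$ be the cell of level $m=k+6+j$, and put $\varrho=r_{k+6}$ and $y=r_{m+\nu}^h$.

Let $Z_k$ be the process of the region $\{a\le\varrho,\ |v-u_k|\le4\varrho\}$. Let $g_k$ be the plateau of $\mathcal T(u_k,5\varrho)$. The conditional expectation of $F$ given the total noise of this tile has the form $\eta_kg_k$, with $\eta_k$ Gaussian. By i), all these regions are disjoint, so

$$F=G+\sum_{k\text{ active}}(Z_k+\eta_kg_k),$$

where $G$, the $Z_k$ and the $\eta_k$ are independent. The $k$-th term is supported in the interior of $J_k$. In particular, $M_x=\sup_xF$ depends only on $G$.

When dealing with one $k$, we use *local units*: the origin is $u_k$, lengths are divided by $\varrho$, and values by $\varrho^h$. In these units:

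- $J_k=[-32,32)$, $J_k^\circ=[0,1)$ and $y=2^{-(j+\nu)h}$;
- $Z_k$ has the law of $Z^0$, and $\eta_k$ has a fixed positive variance;
- $g_k=1$ on $[-5,5]$, and $G'=U_\varrho'$ on $(-3,3)$.

Let $L=L(l)\ge1$ tend to infinity, at a speed fixed in Step 3. An active $k$ is *good* if

$$G-2Lg_k<M_x-2\Lambda y\ \text{ on }J_k,\qquad G(0)\ge M_x-3L,\qquad |G'|\le L\ \text{ on }(-3,3).\tag{8}$$

For a given $x$, this depends only on $G$.

**Step 2: most active scales are good.** Take $x=I_l(\tau)$. In the original units, let $B_k$ be the event that $\tau\in[2\delta,1-2\delta]$, that $k$ is active, and that some $s\notin P_k$ with $|s-\tau|\le\delta/8$ has $\Delta(s)\le2\Lambda y$.

Let $n$ be the largest integer with $r_n^h\ge2\Lambda y$. Then $r_n/r_m\to0$. Put $R=\sqrt{r_nr_m}$. On $B_k$, either $\tau$ is within $R$ of an end of $P_k$, or some high cell of level $n$ has $i\ge R/r_n-1$ in (3). Summing Proposition 1 over the positions of $\tau$ in active cells gives, uniformly in $k$,

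$$\mathbb P(B_k)\le C\alpha\big(R/r_m+(r_n/R)^{h'}\big)=o(\alpha).\tag{9}$$

Next consider, in local units, the four bounds

$$\sup|Z_k|\le L,\qquad|\eta_k|\le L,\qquad\Delta(0)\le L,\qquad\sup_{(-3,3)}|U_\varrho'|\le L.$$

Cover each active cell by 64 cells of length $\varrho$, and apply Lemmas 2 and 3 at their centres. The probability that $\Omega_\delta$ holds, that $k$ is active, and that one of the bounds fails is at most $C\alpha/L=o(\alpha)$.

On $\Omega_\delta\setminus B_k$, for active $k$ and large $l$, we have $F<M-2\Lambda y$ on $J_k$. The four bounds then imply (8).

By ii) and the bounded density of $\tau$, w.h.p. at least $\alpha|\mathcal K|/2$ scales are active. By Markov's inequality, w.h.p. at least $\alpha|\mathcal K|/4$ are good.

**Step 3: a rival peak at a good scale.** Fix $x$ and $G$, and let $k$ be good. Let $E_k$ be the event that some target $Q$ of $P_k$ satisfies

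$$M_x-y\le\sup_QF\le M_x-y/2,\qquad F<M_x-2\Lambda y\ \text{ on }J_k\setminus Q.$$

Apply Lemma 4 to $Z_k$, with $H=(\kappa+7)L$ and with $A$ the union of the middle halves of the targets. Then $|A|\ge\beta/2$. Given a point $t\in A$ satisfying (7), we ask that $\eta_k$ place $F(t)$ in $[M_x-y,M_x-y/2]$.

We have $G(t)\in[M_x-4L,M_x+2L]$ and $Z_k(t)\in[H,H']$. So $\eta_k$ must lie in an interval of length $y/2$ contained in $[-2L-H'-1,\,-2L]$. Given $G$, both requirements hold with probability at least

$$p=c(L)\,\beta\,2^{-(j+\nu)h},\qquad c(L)>0.$$

They imply $E_k$. Indeed, let $s\in J_k$.

- If $|s-t|\le1$, then $F(t)-F(s)\ge H\omega(|s-t|)-L|s-t|\ge\omega(|s-t|)$.
- If $|s-t|>1$ and $|s|\le5$, then $F(t)-F(s)\ge H-6L\ge1$.
- If $|s|>5$, then $F(s)\le G(s)-2Lg_k(s)<M_x-2\Lambda y$.

Outside the target containing $t$ we have $|s-t|\ge2^{-j-2}$. Since $\Lambda\ge\ln^4l$, for large $l$,

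$$\omega(2^{-j-2})\ge c\,2^{-jh}/\ln^3l>2\cdot2^{-jh}/\Lambda\ge2\Lambda y.$$

Thus $\mathbb P(E_k\mid G)\ge p$. We let $L$ grow so slowly that $c(L)\ge1/\ln l$. By iii), $p\alpha|\mathcal K|\ge l^{\varepsilon-o(1)}$.

**Step 4: independence of the scales.** Up to a null set, $\{\tau\in x\}=\{F\le M_x\text{ on }[0,1]\}$. Given $G$, this event is the intersection of a condition on $G$ with the events $\{F\le M_x\text{ on }J_k\}$. Each of these involves only one pair $(Z_k,\eta_k)$.

The pairs therefore remain independent given $G$ and $\{\tau\in x\}$. Since $E_k\subset\{F\le M_x\text{ on }J_k\}$, the conditional probability of $E_k$ is still at least $p$ for good $k$.

Using independent coins, choose $E_k'\subset E_k$ of conditional probability exactly $p$ for good $k$, and empty otherwise. By Step 2 and Chebyshev's inequality, w.h.p. at least $p\alpha|\mathcal K|/8$ of the events $E_k'$ occur.

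Define $B_k'\subset B_k$ by also requiring $s\notin J_k$. Given $G$ and $\{\tau\in x\}$, the point $\tau$ is known and $B_k'$ involves only the other pairs. It is thus conditionally independent of $E_k'$. By (9),

$$\sum_k\mathbb P(E_k'\cap B_k')\le p\sum_k\mathbb P(B_k)=o(p\alpha|\mathcal K|).$$

Hence w.h.p. $E_k'\setminus B_k'$ occurs for at least $p\alpha|\mathcal K|/16\ge l^{\varepsilon/2}$ values of $k$. On $\Omega_\delta$, for each such $k$, all points of depth at most $2\Lambda y$ lie in $P_k\cup Q$, and $y/2\le\inf_Q\Delta\le y$. So $(P_k,Q)$ is a trap of level $k+6+j$. □
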